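# A Short Convergence Proof for the Auxiliary Problem Method for Monotone Affine Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Yao's convergence theorem (*Int. Math. Forum*, 3, 2008, 1899–1905) for the auxiliary problem method of Ferris and Mangasarian. We assume that the problem is solvable, that its matrix is co-coercive with constant $\tau$ on differences of feasible points (a weaker condition suffices), and that the regularization parameter exceeds $1/(2\tau)$. Completing one square shows that the Euclidean distance from the iterates to each solution never increases, and convergence follows. The same inequality gives an $R$-linear rate without Yao's additional norm condition. The published hypothesis is printed for feasible points but used for their differences; an example shows that the printed version is insufficient.

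**Mathematics Subject Classification:** 65K15, 90C33, 90C20

**Keywords:** MAVI, auxiliary problem method, Fejér monotonicity, global convergence, $R$-linear convergence

## 1 Introduction

Let $M\in R^{n\times n}$ be positive semi-definite, not necessarily symmetric, and let $X=\{x\mid Ax\ge b,\ x\ge0\}$. The monotone affine variational inequality (MAVI) asks for $x^*\in X$ with

$$(x-x^*)^\top(Mx^*+q)\ge0,\qquad\forall\,x\in X. \tag{1.1}$$

For background see [1]. The method of Ferris and Mangasarian [2] fixes $\gamma>0$ and obtains $y^{k+1}$ from $y^k$ by solving

$$\min_{y\in X}\ (y-y^k)^\top(My+q)+\frac{\gamma}{2}\|y-y^k\|^2. \tag{1.2}$$

Yao [12, Theorem 2.1] stated that the iterates converge if $\gamma>1/(2\tau)$, where $\tau$ is a co-coercivity constant of $M$. The argument there uses a Lyapunov function with quadratic and linear parts, and invokes an error bound from [2].

A shorter route is available in the literature. Put $H=M+M^\top+\gamma I$. Then $y^{k+1}$ is the projection of $y^k-H^{-1}(My^k+q)$ onto $X$ in the norm defined by $H$. After transferring co-coercivity to that norm, one can use the convergence analysis of projection methods due to Gabay [3], Tseng [10], Marcotte and Wu [7], and Zhu and Marcotte [13]. This is the simplest earlier proof known to us. A linear rate then follows from a residual error bound, either that of Luo and Tseng [6] or the one for piecewise affine maps in van Treek, Peña, Vera and Zuluaga [11]. For co-coercive $M$, therefore, our contribution is the proof and not the conclusions.

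We show that the change of metric is unnecessary. Differentiating (1.2) along the segment from $y^{k+1}$ to a solution, and completing a square, gives a decrease of the ordinary Euclidean distance with the same threshold $1/(2\tau)$. The convergence proof needs no matrix $H^{-1}$, weighted norm, Lyapunov function, nonexpansiveness or error bound. The decrease also controls the violation of one fixed linear system whose solutions solve (1.1). Hence the rate needs neither a residual error bound nor a decomposition of the iteration into affine pieces.

Several ingredients are classical. Lemma 2.1 is a version of a known fact [13], and Lemma 2.2 is Hoffman's bound [5]; both are proved below. The cluster point argument is the usual one for Fejér monotone sequences, as in Opial [9]. Inequality (2.5) is akin to the basic inequality of He's projection and contraction methods [4]. Applying Hoffman's bound to a description of the solution set is familiar from convex minimization, see [8].

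The statement in [12] needs two corrections. Solvability must be assumed. Also, the hypothesis on $M$ is printed for $x\in X$, but is applied in [12, Lemma 2.2] to differences $y-y^*$. With the printed hypothesis the theorem is false (Example 2.1). We prove it under the inequality that [12] actually uses, namely (2.3) below, for the whole range $\gamma>1/(2\tau)$.

Throughout, $\|\cdot\|$ is the Euclidean norm, $x_+$ is the componentwise positive part of $x$, and $X^*$ is the solution set of (1.1). We write $X-X=\{x-y\mid x,y\in X\}$ and

$$G(y,y^*)=(y-y^*)^\top(My+q).$$

## 2 Algorithm and Convergence

The objective in (1.2) has the positive definite Hessian $M+M^\top+\gamma I$, so the following method is well defined.

**Algorithm 2.1**

Step 1. Choose $y^0\in X$, $\varepsilon>0$ and $\gamma>1/(2\tau)$, with $\tau$ as in (2.3). Put $k=0$.

Step 2. Let $y^{k+1}$ be the minimizer in (1.2).

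Step 3. Stop if $\|y^{k+1}-y^k\|\le\varepsilon$. Otherwise increase $k$ by one and return to Step 2.

We study the infinite sequence obtained by omitting the stopping test. Its convergence implies that the test is eventually met.

**Assumption 2.1** The set $X^*$ is nonempty, and

$$x^\top Mx=0\ \Rightarrow\ Mx=0,\qquad\forall\,x\in X-X. \tag{2.1}$$

This assumption serves only to supply the constant $\tau$.

**Lemma 2.1** *Under Assumption 2.1 there is $\tau>0$ such that*

$$x^\top Mx\ge\tau\|Mx\|^2,\qquad\forall\,x\in X-X. \tag{2.2}$$

*Every such $\tau$ satisfies*

$$G(y,y^*)\ge\tau\|M(y-y^*)\|^2,\qquad\forall\,y\in X,\ y^*\in X^*. \tag{2.3}$$

**Proof.** The set $X-X$ is convex and symmetric, so its positive multiples fill a subspace $L$, and (2.1) holds on $L$. Choose a basis $\{e_i\}$ of $L$ in which $x^\top Mx=\sum_{i\le r}\xi_i^2$ for $x=\sum_i\xi_ie_i$. By (2.1), $Me_i=0$ for $i>r$. The Cauchy–Schwarz inequality gives $\|Mx\|^2\le\big(\sum_{i\le r}\|Me_i\|^2\big)\,x^\top Mx$, which proves (2.2). Finally, (1.1) gives $G(y,y^*)\ge(y-y^*)^\top M(y-y^*)$, and (2.3) follows. □

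We now prove the main theorem.

**Theorem 2.1** *Let $X^*\neq\emptyset$ and let $\tau>0$ satisfy (2.3), as is possible under Assumption 2.1. If $\gamma>1/(2\tau)$, then for every $y^0\in X$ the sequence $\{y^k\}$ converges to a solution of (1.1). Moreover, with $\sigma=\frac{2}{\gamma}-\frac{1}{\gamma^2\tau}>0$,*

$$\|y^{k+1}-y^*\|^2+\sigma\,G(y^{k+1},y^*)\le\|y^k-y^*\|^2,\qquad\forall\,y^*\in X^*,\ k\ge0. \tag{2.4}$$

**Proof.** Fix $y^*\in X^*$ and put $v=y^{k+1}-y^*$, $d=y^k-y^{k+1}$ and $G=G(y^{k+1},y^*)$. At the feasible point $y^{k+1}-tv$, $0\le t\le1$, the objective in (1.2) equals

$$-(d+tv)^\top(My^{k+1}+q-tMv)+\frac\gamma2\|d+tv\|^2.$$

This is least at $t=0$, so its derivative there is nonnegative:

$$\gamma\,d^\top v\ge G-d^\top Mv. \tag{2.5}$$

Using (2.5), then $\|d-\gamma^{-1}Mv\|^2\ge0$, then (2.3), we get

$$\|v+d\|^2-\|v\|^2\ \ge\ \frac2\gamma G-\frac2\gamma d^\top Mv+\|d\|^2\ \ge\ \frac2\gamma G-\frac1{\gamma^2}\|Mv\|^2\ \ge\ \sigma G.$$

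This is (2.4).

Since $G\ge0$, (2.4) shows that $\{y^k\}$ is bounded and $G(y^k,y^*)\to0$. Let $\bar y\in X$ be a cluster point. Then $G(\bar y,y^*)=0$, so $M\bar y=My^*$ by (2.3). Hence, for all $y\in X$,

$$(y-\bar y)^\top(M\bar y+q)=(y-y^*)^\top(My^*+q)-G(\bar y,y^*)\ge0,$$

that is, $\bar y\in X^*$. By (2.4) with $y^*=\bar y$, the sequence $\|y^k-\bar y\|$ is nonincreasing. It has a subsequence tending to zero, so $y^k\to\bar y$. □

**Remark** The proof uses only that $X$ is closed and convex. Polyhedrality enters in the rate, through the next lemma.

**Lemma 2.2** (Hoffman [5]) *If $P=\{y\mid Cy\le h\}$ is nonempty, there is $\kappa>0$ such that $\operatorname{dist}(y,P)\le\kappa\|(Cy-h)_+\|$ for all $y\in R^n$.*

**Proof.** Let $y\notin P$ and let $p$ be its projection onto $P$. By the KKT conditions and Carathéodory's theorem, $y-p=C_I^\top\lambda$ with $\lambda\ge0$, where $C_I$ consists of linearly independent rows of $C$ that are active at $p$. There are finitely many such row sets, so $\|\lambda\|\le\kappa\|y-p\|$ with $\kappa$ depending only on $C$. Therefore

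$$\|y-p\|^2=\lambda^\top(C_Iy-h_I)\le\kappa\|y-p\|\,\|(Cy-h)_+\|.\qquad\square$$

**Theorem 2.2** *Under the hypotheses of Theorem 2.1, let $\bar y$ be the limit of $\{y^k\}$. There is $\rho\in(0,1)$, which may depend on $y^0$, such that*

$$\|y^k-\bar y\|\le2\rho^k\|y^0-\bar y\|,\qquad\forall\,k\ge0.$$

**Proof.** Put $g=M\bar y+q$ and

$$P=\{p\in X\mid Mp=M\bar y,\ g^\top p=g^\top\bar y\},\qquad\delta_k=\operatorname{dist}(y^k,P).$$

Then $\bar y\in P$. Also $P\subseteq X^*$, because $(y-p)^\top(Mp+q)=g^\top(y-\bar y)\ge0$ for $p\in P$ and $y\in X$. For such $p$ and $y$, (2.3) and the positive semi-definiteness of $M$ give

$$\tau\|M(y-\bar y)\|^2\le G(y,p),\qquad 0\le g^\top(y-\bar y)\le G(y,p).$$

By (2.4), $g^\top(y^{k+1}-\bar y)\le B:=\|g\|\,\|y^0-\bar y\|$. Apply Lemma 2.2 to $P$, writing each equation as two inequalities. Since $y^{k+1}\in X$, we obtain, for every $p\in P$,

$$\delta_{k+1}^2\le\kappa^2\Big(\|M(y^{k+1}-\bar y)\|^2+\big(g^\top(y^{k+1}-\bar y)\big)^2\Big)\le K\,G(y^{k+1},p),$$

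where $K=\kappa^2(\tau^{-1}+B)$.

Now let $p$ be the projection of $y^k$ onto $P$. Inequality (2.4) with $y^*=p$ yields $(1+\sigma/K)\delta_{k+1}^2\le\delta_k^2$. Thus $\delta_k\le\rho^k\delta_0$ with $\rho=(1+\sigma/K)^{-1/2}$. By (2.4) again, all later iterates, and hence $\bar y$, lie within $\delta_k$ of $p$. Consequently $\|y^k-\bar y\|\le2\delta_k\le2\rho^k\|y^0-\bar y\|$. □

**Remark** The rate in [12, Theorem 2.2] is stated under the additional condition $\beta=\|(2M+\gamma I)^{-1}(M+\gamma I)\|<1$. The two factors commute, and

$$\|(2M+\gamma I)x\|^2-\|(M+\gamma I)x\|^2=3\|Mx\|^2+2\gamma\,x^\top Mx.$$

So $\beta<1$ holds exactly when $M$ is nonsingular. Theorem 2.2 covers singular $M$ as well.

It remains to justify the two corrections to the statement in [12]. Solvability cannot be omitted: for $X=[0,\infty)$, $M=0$ and $q=-1$, the iterates are $y^k=y^0+k/\gamma$. The next example shows that $X-X$ cannot be replaced by $X$ in (2.1) and (2.2).

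**Example 2.1** Let $X=[1,3]^3$, $a=(2,2,2)^\top$ and

$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad M=\begin{pmatrix}J&0\\0&1\end{pmatrix},\qquad q=-Ma.$$

The matrix $M$ is positive semi-definite and nonsingular, and $a\in X^*$. For $x\in X$ we have $x^\top Mx=x_3^2\ge1\ge\|Mx\|^2/27$. Thus the printed hypotheses of both theorems of [12] hold, with $\tau=1/27$.

Let $w\in[-1,1]^2$ denote the first two coordinates of $y-a$. At a solution, $(w'-w)^\top Jw=(w')^\top Jw\ge0$ for all $w'\in[-1,1]^2$, which forces $w=0$.

Problem (1.2) separates, and $w^{k+1}$ is the projection of $w^k-\gamma^{-1}Jw^k$ onto $[-1,1]^2$. The point being projected has norm $\sqrt{1+\gamma^{-2}}\,\|w^k\|$. The projection either leaves it unchanged or sends it to the boundary of the square. Hence $\|w^{k+1}\|\ge\min\{1,\|w^k\|\}$. If $w^0\ne0$, the iterates stay a positive distance from $X^*$, for every $\gamma>0$.
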